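# A shared lossy mode obstructs efficient noise learning at bounded control rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian non-Markovian noise on $N$ qubits can be learned from $O(\log N)$ samples when its correlations are quantum but sparse, and when they are all-to-all but classical and static. We show that these two guarantees cannot be merged at a bounded control rate. In our example, a probe qubit and $N$ noisy spectator qubits share one lossy bosonic mode, through single-qubit couplings of constant strength. If operations are separated by a constant time, estimating the noise strength or the field on the probe takes $e^{\Omega(\sqrt N)}$ evolution segments in total, even with entanglement, ancillas and error correction. For runs of bounded duration with $L\ge64$ freely timed segments, the optimal sample complexity for the field is $\Theta(\epsilon^{-2}\max\{1,N/L^4\}^{2/7})$. With at most one intermediate operation, the $M$-th kernel derivative needs $\widetilde\Omega(N^{(M+2)/7})$ samples for fixed $M$. Conversely, for local couplings with uniformly analytic kernels, the Hamiltonian and equal-time kernels can be learned from $\widetilde O(\kappa^2\epsilon^{-2}\log N)$ samples, where $\kappa$ bounds the row sums of the imaginary parts of the kernels. The real parts may be dense.

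## I. Introduction

The qubits of a quantum simulator often share a source of noise. A fluctuating laser acts on all of them as a classical random field. A cavity mode or a collective vibration is a quantum system, and it also responds to the qubits. It is natural to ask whether this difference affects the cost of characterizing the device.

For local Markovian dynamics, short evolutions and polynomial interpolation give a sample complexity logarithmic in the number of qubits [2]. Montañà-López, Elben, Choi and Trivedi [1] extended this to two kinds of Gaussian non-Markovian noise. For quantum environments with sparse kernels, they learn $M$ kernel derivatives from $\widetilde O(e^{O(M^2\log M)}\epsilon^{-2}\log N)$ samples, using one intermediate layer of gates. For static classical noise, the revised version of their paper learns a dense covariance matrix from $\widetilde O(\epsilon^{-2}\log N)$ samples. Neither result covers noise that is both quantum and all-to-all.

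The closest lower bounds concern Lindbladians. Ivashkov *et al.* [3] show that coarse time resolution can cost exponentially many samples, using at least quadratically many dissipator terms. Lewis, Tang and Wright [4] and Chen and Yu [5] hide a field on a central qubit behind many multi-qubit jump operators. Their bounds are polynomial and hold at any control rate. Our example also has a star geometry, but each qubit has at most three coupling operators, all acting on that qubit alone.

In metrology, Beaudoin, Norris and Viola [6] found that correlated quantum noise degrades Ramsey interferometry by entangling the qubits. Limits on open-loop control against dephasing appear in Refs. [7, 8]. A lower bound for learning must also exclude protocols that measure the other qubits, encode them, or correct their errors.

In this paper, we prove such bounds for an environment with one shared mode. The operations are arbitrary, and only their spacing or their number is restricted. For this example we locate, up to logarithms, the time resolution $N^{-1/7}$ at which learning stops being polynomial. We also show that, for runs of bounded duration, $\Theta(N^{1/4})$ operations per run are necessary and sufficient for a sample complexity independent of $N$. A general upper bound shows that the obstruction comes from the commutators of the environment operators.

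Section II defines the model and the protocols, and Section III states the results. Section IV proves the upper bounds and Section V the lower bounds.

## II. Describing all-to-all quantum noise

### A. Model

As in Ref. [1], we consider
$$H(t)=\sum_a P_a\big(\lambda_a+A_a(t)\big),\qquad K_{ab}(t)=\langle A_a(t)A_b(0)\rangle. \tag{1}$$
The $P_a$ are known, distinct, non-identity Pauli strings. Each acts on $O(1)$ qubits, and each qubit belongs to $O(1)$ of them. We assume $|\lambda_a|\le1$. The $A_a(t)$ are Hermitian bosonic fields in a centered stationary Gaussian state, so
$$[A_a(t),A_b(s)]=2i\,\mathrm{Im}K_{ab}(t-s).$$
Classical noise corresponds to real kernels. Derivatives at $t=0$ are taken from the right.

Our example has a *probe* qubit $0$ and *spectators* $1,\dots,N$. Put $k(t)=e^{-|t|}$. Let $\mathfrak b(t)$ be a lossy mode in its vacuum, with $[\mathfrak b(t),\mathfrak b^\dagger(s)]=k(t-s)$, and let
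$$A=i(\mathfrak b^\dagger-\mathfrak b),\qquad B=\mathfrak b+\mathfrak b^\dagger .$$
The **shared-mode model** is
$$H(t)=Z_0\big(\lambda+\alpha(t)+A(t)\big)+\sum_{j=1}^N\big(x_j(t)X_j+y_j(t)Y_j+B(t)Z_j\big). \tag{2}$$
Here $x_j,y_j,\alpha$ are independent classical Gaussian processes. The $x_j,y_j$ have kernel $k$. Unless stated otherwise, $\alpha$ has kernel $\nu e^{-t^2/2}$. Only $\lambda,\nu\in[0,1]$ are unknown, and the noise strength on the probe is $K_{00}(0)=1+\nu$.

All kernels are bounded by $2$, smooth for $t\ge0$, and exponentially decaying. The mode has the pseudomode form used in Ref. [1]. The assumptions of their Proposition 1 that fail are those limiting the number and total weight of the correlated partners of each coupling.

If $A$ is replaced by an independent classical process with kernel $k$, every $\mathrm{Re}K_{ab}$ stays the same. The probe then decouples from the spectators, and $O(\epsilon^{-2})$ Ramsey experiments of unit duration determine $\lambda$ and $\nu$ to error $\epsilon$.

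### B. The learning problem

A protocol consists of $N_S$ runs, or samples. Each run starts with a fresh environment and an arbitrary state of the qubits and any ancillas. It contains at most $L$ *segments* of evolution under $H(t)$ and ends with an arbitrary measurement.

Between segments, the protocol may apply any instantaneous quantum operation to the qubits and ancillas, including measurement and feed-forward. The durations are fixed at the start of a run. All choices may depend on the outcomes of earlier runs. By adding ancillas, we take the initial state $\Psi_0$ to be pure, the operations unitary, and the final measurement projective.

The two protocols of Ref. [1] described above have $L\le2$, with durations independent of $N$.

### C. Notation and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

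The operators $B(t)$ commute with one another. We can therefore represent the environment on $L^2(\mu)$, where $\mu$ is the law of independent processes $\beta,x_j,y_j$ with kernel $k$. The vacuum is the constant function $1$, and $B(t)$ multiplies by $\beta(t)$. We write $\zeta_j=(x_j,y_j)$, use $\mathbb E$ for the average over $\mu$, and treat $\alpha$ by conditioning on it.

For an interval $I$, put $A_I=\int_IA$. Since $[A(u),B(s)]=-2ik(s-u)$, for $z=\pm1$ we have
$$e^{izA_I}B(s)e^{-izA_I}=B(s)+2z\int_Ik(s-u)\,du. \tag{3}$$
Define the single-qubit propagator
$$V[\zeta,v]=\mathcal T\exp\Big(-i\int_I(xX+yY+vZ)\Big),$$
and let $V_j[v]$ be $V[\zeta_j,v]$ acting on spectator $j$. Put $R_I=\exp\big(-iZ_0\int_I(\lambda+\alpha+A)\big)$.

Suppose $I=[t_-,t_+]$ lies within a segment. The interaction picture and Eq. (3) give two forms of its propagator:
$$U_I=R_I\prod_jV_j\big[\beta(s)+2Z_0(1-e^{-(s-t_-)})\big], \tag{4a}$$
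$$U_I=\prod_jV_j\big[\beta(s)-2Z_0(1-e^{-(t_+-s)})\big]\,R_I. \tag{4b}$$

**Lemma 1.** *Let $\Psi$ be obtained from $\Psi_0$ by unitaries and projections on the qubits and ancillas, operators $V_j$, and displacements $e^{-iZ_0A_I}$ or $e^{\pm iA_I}$ on non-overlapping intervals. Then $\mathbb E[e^{c\beta(s)^2}\|\Psi\|^2]\le C$ for every $s$. The marginal of $(\zeta_j)_j$ under $\|\Psi\|^2d\mu$ is at most its marginal under $\mu$.*

*Proof.* Only the displacements fail to commute with $B(s)$. Commute $e^{\theta B(s)}$ through them using Eq. (3) and $\int_{\mathbb R}k=2$. This gives $\|e^{\theta B(s)}\Psi\|\le e^{4|\theta|+\theta^2}$ for real $\theta$, which implies the first claim. The second holds because all the operators are contractions that commute with functions of the $\zeta_j$. ∎

## III. Results

### A. The shared-mode model

We first restrict the time between operations.

**Proposition 1.** *Let $0<\tau\le1$. Suppose that every segment of a protocol lasts at least $\tau$, and that it estimates $\lambda$ or $K_{00}(0)$ in model (2) to error below $1/2$ with probability at least $2/3$. Then*
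$$N_SL\ge c\exp\big(c\sqrt{N\tau^7}\big).$$
*Conversely, $O(N^{4/7})$ runs with $64$ segments of length $\Theta(N^{-1/7})$ suffice for both parameters.*

At any fixed clock rate, one shared mode thus raises the cost to $e^{\Omega(\sqrt N)}$. The cost remains superpolynomial whenever $\tau=\omega\big((\log^2N/N)^{1/7}\big)$.

Next we allow arbitrarily short segments and restrict their number.

**Proposition 2.** *Fix $t_{\max}>0$, and consider protocols for model (2) whose runs last at most $t_{\max}$ and have at most $L$ segments. Let $\epsilon\le\epsilon_0(t_{\max})$, $\delta\le1/3$, and*
$$w=\min\{1,(L^4/N)^{1/7}\}.$$
*Estimating $\lambda$ or $K_{00}(0)$ to error $\epsilon$ with probability $1-\delta$ requires*
$$N_S=\Omega\big(w^{-2}\epsilon^{-2}\log(1/\delta)\big).$$
*For $L\ge64$, product states, single-qubit Pauli gates and Pauli measurements attain this bound for $\lambda$. They estimate $K_{00}(0)$ with $O(w^{-4}\epsilon^{-2}\log(1/\delta))$ runs. The constants depend only on $t_{\max}$.*

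For either parameter, a sample complexity independent of $N$ is therefore possible exactly when $L=\Omega(N^{1/4})$. Entanglement and error correction do not lower this threshold.

With the single intermediate layer of Ref. [1], the exponent also grows with the order of the derivative.

**Proposition 3.** *Fix $M\ge1$, and let $\alpha$ in model (2) have kernel $e^{-|t|}(1+\nu|t|^M/M!)$. Suppose that a protocol with $L\le2$ estimates $K_{00}^{(M)}(0)$ to error below $1/2$ with probability at least $2/3$. Then, for $N\ge2$ and any choice of durations,*
$$N_S\ge c_M\,(N/\log^2N)^{(M+2)/7}.$$

The following heuristic explains the exponents. In time $t$, the probe displaces the mode and shifts the frequency of every spectator by about $\pm t$. During a segment of length $\ell$, the spectator's own noise source acquires information of order $t^2\ell^5$ about this sign. This happens for every state of the spectator, even if it is part of a code. The $NL$ records dephase the probe once $NLt^2(t/L)^5=Nt^7/L^4$ exceeds one.

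### B. General models

Fix a constant $r>0$ and define
$$\|F\|_r=\sum_{m\ge0}\frac{r^m}{m!}\sup_{[0,1]}|F^{(m)}|.$$
This norm is bounded for static kernels, and for pseudomode kernels with bounded frequencies, decay rates and total coupling strength.

**Proposition 4.** *Consider model (1) on $N$ qubits. Suppose $\|K_{ab}\|_r=O(1)$ for all $a,b$, and*
$$\max_a\sum_b\|\mathrm{Im}K_{ab}\|_r\le\kappa$$
*for a known $\kappa\ge1$. Then all $\lambda_a$ and $K_{ab}(0)$ can be estimated to error $\epsilon$, with probability $1-\delta$, from*
$$N_S=\widetilde O\big(\kappa^2\epsilon^{-2}\log(N/\delta)\big)$$
*runs. Each run uses a product state, one segment of length $\widetilde\Theta(\kappa^{-1/2})$, and a Pauli measurement. The tildes hide powers of $\log(\kappa/\epsilon)$.*

No sparsity or decay is required of $\mathrm{Re}K_{ab}$. The shared-mode model has $\kappa=\Theta(N)$. By Proposition 2, some power of $\kappa$ is unavoidable when $L$ and the duration are bounded. By Proposition 1, polynomial cost requires segments that shrink as a power of $\kappa$.

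## IV. Measurement strategy

### A. Decoupling the spectators

We prove the upper bounds in Propositions 1 and 2 with a nested echo sequence, in the spirit of concatenated decoupling [9].

Prepare the probe in $|+\rangle$, leave it untouched for a time $t\le1$, and measure $X_0$ or $Y_0$. Divide the run into $J=\lfloor L/64\rfloor$ cycles of length $\sigma=t/J$. At the start of each cycle, apply an independent uniformly random Pauli to each spectator.

Divide each cycle into eight blocks of eight equal steps, and let
$$(\eta_0,\dots,\eta_7)=(+,-,-,+,-,+,+,-).$$
In step $q$ of block $p$, conjugate the evolution of every spectator by $X^{(1-\eta_p)/2}Z^{(1-\eta_q)/2}$. This multiplies its field components by the signs
$$\chi_z=\eta_p,\qquad\chi_x=\eta_q,\qquad\chi_y=\eta_p\eta_q .$$

We have $\sum_p\eta_pp^m=0$ for $m\le2$. Hence $\chi_z$ is orthogonal to quadratic polynomials on the cycle, and $\chi_x,\chi_y$ are orthogonal to them on each block. Let $S_\gamma(s)$ be the integral of $\chi_\gamma$ from the start of the cycle to $s$. Integration by parts shows that $S_x,S_y$ are orthogonal to linear functions on each block.

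The gates commute with the displacements, so Eq. (4b) extends to the whole run. For $Z_0=\pm1$, the spectators see the longitudinal field $\beta\mp d$, where $d(s)=2(1-e^{-(t-s)})$. Note that $|d|\le2t$ and that all derivatives of $d$ are bounded by $2$.

Let $V_\pm\in SU(2)$ be the resulting propagators of one spectator over one cycle. Write $\mathbf n=(x,y,\beta)$, and let $\mathbf n_0$ be its value at the start of the cycle. We bound $V_+-V_-$ order by order in the Dyson series.

*First order.* The contribution has norm $2|\int\chi_zd|\le C\sigma^4$.

*Second order.* Only terms linear in $d$ survive. Replacing $\mathbf n$ by $\mathbf n_0$ changes them by at most $Ct\sigma\int|\mathbf n-\mathbf n_0|$. Since each $S_\gamma$ vanishes at the end of the cycle, what remains is, up to sign,
$$2x_0[Z,X]\int d\,\chi_zS_x+2y_0[Z,Y]\int d\,\chi_zS_y .$$
Subtracting the linear Taylor polynomial of $d$ bounds this by $C|\mathbf n_0|\sigma^4$.

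*Higher orders.* Each surviving term contains $d$. Their sum is at most $Ct\sigma\vartheta^2e^{\vartheta}$, where $\vartheta=\int(|\mathbf n|+|d|)$.

Using $\mathbb E|\mathbf n-\mathbf n_0|^2\le6\sigma$ and $\sigma\le t$, we obtain
$$\mathbb E\|V_+-V_-\|^2\le Ct^2\sigma^5. \tag{5}$$

Put $\omega=\iint_{[0,t]^2}k(s-u)\le t^2$. The two displaced vacua $e^{\mp iA_{[0,t]}}1$ equal $\exp(\pm\int_0^t\beta-\omega)$, so their product is $e^{-2\omega}$. A random Pauli replaces any single-qubit operator by its trace times $\mathbb 1/2$. Therefore
$$\langle X_0+iY_0\rangle=\mathcal C\,e^{2i\lambda t}e^{-2\nu\omega'},\qquad \mathcal C=e^{-2\omega}\,\mathbb E\prod\tfrac12\mathrm{tr}(V_+^\dagger V_-).$$
The product runs over spectators and cycles, and $\omega'=\iint_{[0,t]^2} e^{-(s-u)^2/2}=\Theta(t^2)$.

Each factor equals $1-\frac12\|V_+-V_-\|^2\in[-1,1]$. For numbers $a_i\in[-1,1]$ we have $\prod a_i\ge1-\sum(1-a_i)$. Equation (5) then gives
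$$\mathcal C\ge e^{-2\omega}(1-CNt^7/J^4).$$

Take $t=cw$ with $c$ small, so that $\mathcal C\ge1/2$. The number $\mathcal C$ is real and does not depend on $\lambda$ or $\nu$. Estimating the signal to error $c\epsilon t$ determines $\lambda$ from its phase. Estimating it to error $c\epsilon t^2$ determines $\nu$ from its modulus. Hoeffding's inequality gives the upper bounds in Proposition 2, and $L=64$ gives the one in Proposition 1. ∎

### B. Learning general models

We combine the interpolation method of Ref. [2] and the enlarged tomography regions of Ref. [1] with the following lemma, proved in Appendix A. Let $\mathcal E_t$ be the reduced dynamics.

**Lemma 2.** *Under the assumptions of Proposition 4, let $O,Q$ be Pauli strings of weight $O(1)$, and let $q\ge3$. The time trace $2^{-N}\mathrm{Tr}[O\,\mathcal E_t(Q)]$ is within $2^{-q}$ of its Taylor polynomial of degree $q-1$ for $0\le t\le t_*=c/\sqrt{\kappa+q}$. The constant depends on $r$ and the $O(1)$ bounds.*

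*Proof of Proposition 4.* At $t=0$,
$$\dot{\mathcal E}(\rho)=-i\sum_a\lambda_a[P_a,\rho],\qquad
\ddot{\mathcal E}(\rho)=\sum_{a,b}\big(K_{ab}(0)+\lambda_a\lambda_b\big)\big(2P_b\rho P_a-\{P_aP_b,\rho\}\big).$$
Fix $a,b$. Let $\mathcal I$ be the union of the supports of all strings that overlap $P_a$ or $P_b$. It has size $O(1)$, and no other string restricts to $P_a$ or $P_b$ on it.

Restrict both maps to $\mathcal I$ by taking the other qubits maximally mixed and tracing them out. The coefficient of $P_a\rho$ in the first map is $-i\lambda_a$. The coefficient of $P_b\rho P_a$ in the second is $2(K_{ab}(0)+\lambda_a\lambda_b)$. So it suffices to know, to error $c\epsilon$, the first two derivatives of the $O(1)$ traces with $O,Q$ supported in $\mathcal I$.

Prepare a random Pauli eigenstate on each qubit and measure each qubit in a random Pauli basis. For each trace, the product of the relevant signs, rescaled by the probability of matching bases, is a bounded unbiased estimator. Thus $O(q\varsigma^{-2}\log(Nq/\delta))$ runs give all $O(N^2)$ traces to error $\varsigma$ at the $q$ Chebyshev nodes of $[0,t_*]$.

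Interpolation at these nodes amplifies errors by $O(\log q)$. By the Markov brothers' inequality, the first two derivatives at zero have error at most $Cq^5t_*^{-2}(\varsigma+2^{-q})$. Choose $q=\lceil C\log(2\kappa/\epsilon)\rceil$ and $\varsigma=c\epsilon t_*^2/q^5$. The smallest node is $\Theta(t_*/q^2)$. ∎

## V. Sample complexity analysis

### A. What a spectator reveals to its environment

We use standard Gaussian integration by parts [10] for a pair $\zeta=(x,y)$ of independent processes with kernel $k$. For a compactly supported $C^1$ function $F:\mathbb R\to\mathbb R^2$, let $D_F$ be the derivative along the shift $\zeta\mapsto\zeta+\theta F$. On $L^2(\mu)$,
$$D_F^\dagger=-D_F+\xi_F,\qquad [D_F,D_G^\dagger]=\langle F,G\rangle_*:=\tfrac12\int(\dot F\cdot\dot G+F\cdot G). \tag{6}$$
Here $\xi_F$ is a centered Gaussian variable of variance $\|F\|_*^2$, independent of $\zeta$ outside the support of $F$. In particular, shifts with disjoint supports give commuting operators.

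Fix a smooth symmetric bump function. Given an interval $I$ of length $\ell\le1$, rescale the bump to a probability density $f$ centered in, and supported inside, the first half of $I$. Let $g(s)=f(s-\ell/2)$. We write $D_f$ for the shift of $x$ by $f$, and $D_g$ for the shift of $y$ by $g$. Both shifts have squared norm at most $C\ell^{-3}$. Define
$$\phi(u)=\frac2\ell\iint_{s<u<s'}f(s)g(s')\,ds\,ds' .$$
This is a probability density on $I$, symmetric about the midpoint.

By Duhamel's formula, $D_fV$, $D_gV$ and $D_fD_gV$ have norm at most one. They lie in the real span of $\mathbb 1,iX,iY,iZ$. Any two matrices in this span satisfy
$$F^\dagger G+G^\dagger F=\mathrm{tr}(F^\dagger G)\,\mathbb 1. \tag{7}$$
This identity makes our bounds independent of the state of the spectators. The next lemma shows that the resulting scalar measures the longitudinal field.

**Lemma 3.** *Let $\Gamma(\zeta,\zeta',v)=\mathrm{tr}\big[(D_fV[\zeta,v])^\dagger D_gV[\zeta',v]\big]$. Then*
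$$\Gamma=2\ell\int\phi v+\varrho(v),\qquad |\varrho(v)|\le C\vartheta^2e^{2\vartheta},\qquad|\varrho(v)-\varrho(v')|\le C\vartheta e^{2\vartheta}\int_I|v-v'|,$$
*where $\vartheta$ is the sum of the $L^1(I)$ norms of the fields involved.*

*Proof.* Expand both factors in Dyson series. The terms of total order $n$ in the fields are bounded by $2(2\vartheta)^n/n!$. Changing $v$ to $v'$ changes them by at most $4(2\vartheta)^{n-1}\int_I|v-v'|/(n-1)!$. Summing over $n\ge2$ gives the bounds on $\varrho$.

The term of order zero vanishes because $\mathrm{tr}(XY)=0$. At first order, the trace of $X$, $Y$ and a third Pauli is nonzero only if the third is $Z$. We may therefore set $\zeta=\zeta'=0$, where
$$\Gamma=\iint f(s)g(s')\,2\sin\Big(2\int_s^{s'}v\Big)\,ds\,ds'.$$
Its linear part is $2\ell\int\phi v$. ∎

### B. Protocols with long segments

**Lemma 4.** *There is an absolute $\ell_0\in(0,1]$ with the following property. Let $|I|=\ell\le\ell_0$, and fix continuous functions $\beta,d_\pm$ on $I$ with*
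$$|d_\pm|\le3\ell,\qquad\int\phi\,(d_--d_+)\ge\ell/2.$$
*Let $\mathbb E'$ average over $\zeta$ conditioned on its values outside the interior of $I$. Suppose $|x|,|y|\le3$ at both endpoints. Then the map*
$$\Phi(\rho)=\mathbb E'\big[V[\zeta,\beta+d_+]\,\rho\,V[\zeta,\beta+d_-]^\dagger\big]$$
*satisfies $\|\Phi\|_\diamond\le\exp\big(-c\ell^7/(1+\overline{\beta^2})\big)$, where $\overline{\beta^2}=\ell^{-1}\int_I\beta^2$.*

*Proof.* Pass to the frame rotating with $\beta Z$. Up to a common fixed unitary, the two propagators become $V_\pm=V[\mathcal R\zeta,d_\pm]$, where $\mathcal R(s)$ is a planar rotation with angular speed $2|\beta(s)|$. In this proof, $D_f,D_g$ shift $\mathcal R\zeta$. By Eq. (6), the corresponding shifts of $\zeta$ have squared norm at most $\Lambda=C\ell^{-3}(1+\overline{\beta^2})$.

The diamond norm is attained on a rank-one input. So there are unit vectors $\psi_\pm$ and a unitary $W$, on the qubit and a reference system, such that
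$$\|\Phi\|_\diamond=\mathrm{Re}\,\mathbb E'\langle V_-\psi_-,WV_+\psi_+\rangle=1-\tfrac12\mathbb E'\|\Xi\|^2,\qquad\Xi=WV_+\psi_+-V_-\psi_- .$$

Put $F_\pm=\mathbb E'D_fV_\pm$, $G_\pm=\mathbb E'D_gV_\pm$ and $\gamma_\pm=\mathrm{tr}(F_\pm^\dagger G_\pm)$. Apply Lemma 3 to two conditionally independent copies of $\mathcal R\zeta$. The conditioned process is Gaussian with bounded mean and variance, so the average of $\vartheta e^{2\vartheta}$ is at most $C\ell$. For $\ell_0$ small enough,
$$\gamma_--\gamma_+\ge\ell^2-C\ell^3\ge\ell^2/2.$$

On the other hand, Eq. (7) gives
$$\gamma_+=2\mathrm{Re}\langle WF_+\psi_+,WG_+\psi_+\rangle,\qquad\gamma_-=2\mathrm{Re}\langle F_-\psi_-,G_-\psi_-\rangle .$$
All four vectors have norm at most one. Integration by parts and the Cauchy–Schwarz inequality yield
$$\gamma_--\gamma_+\le2\|\mathbb E'D_f\Xi\|+2\|\mathbb E'D_g\Xi\|\le4\sqrt{\Lambda\,\mathbb E'\|\Xi\|^2}.$$
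Thus $\mathbb E'\|\Xi\|^2\ge c\ell^4/\Lambda$, which proves the lemma. ∎

To *dephase* a segment means to insert a measurement of $Z_0$ whose outcome is discarded. Since $Z_0$ is conserved within a segment, the position of this measurement does not matter.

**Lemma 5.** *Let $\tau\le1$, and consider a segment of length at least $\tau$. Suppose that either (a) all later segments are dephased, or (b) there is only one later segment, of length at most $\ell_0\tau/8$. Then dephasing the given segment changes the final state of the qubits and ancillas by at most $C\exp(-c\sqrt{N\tau^7})$ in trace norm.*

*Proof.* Fix $\alpha$. Let $I=[t_-,t_+]$ be the final part of the segment, of length $\ell=\ell_0\tau$. The change is $\rho_{+-}+\rho_{+-}^\dagger$, where $\rho_{+-}$ comes from $Z_0=+1$ on the left of the density matrix and $Z_0=-1$ on the right.

Consider case (a). Project the joint state at $t_-$ onto $Z_0=\pm1$ and apply $R_I$. Call the results $\Psi_\pm$. They depend on the $\zeta_j$ only up to time $t_-$. By Eq. (4b), the two branches at $t_+$ are $\mathbf V_\pm\Psi_\pm$, where
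$$\mathbf V_\pm=\prod_jV_j[\beta+d_\pm],\qquad d_\pm(s)=\mp2(1-e^{-(t_+-s)}).$$
We have $|d_\pm|\le2\ell$. The symmetry of $\phi$ and the bound $1-e^{-u}\ge u/2$ on $[0,1]$ give $\int\phi(d_--d_+)\ge\ell$.

In each later segment, $Z_0$ has the same value on both sides. For each sequence of these values, use Eqs. (3) and (4a) to move all later displacements to the end. They cancel in the trace over the environment. For fixed $(\beta,\zeta)$, what remains is a sequence of measurements and of unitaries that depend on outcomes already obtained. It is therefore a trace-norm contraction $\mathcal F_{\beta,\zeta}$, and it depends on the $\zeta_j$ only after $t_+$. Hence
$$\rho_{+-}=\mathbb E\,\mathcal F_{\beta,\zeta}\big(\mathbf V_+\Psi_+\Psi_-^\dagger\mathbf V_-^\dagger\big). \tag{8}$$

Condition on $\beta$ and on all $\zeta_j$ outside the interior of $I$. The remaining randomness is independent across spectators, so averaging over it produces a tensor product of maps $\Phi_j$ as in Lemma 4. With $p=\prod_j\|\Phi_j\|_\diamond\le1$,
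$$\|\rho_{+-}\|_1\le\mathbb E\big[p\,\|\Psi_+\|\|\Psi_-\|\big]\le\tfrac12\sum_\pm\mathbb E\big[p\,\|\Psi_\pm\|^2\big].$$

Put $u=\sqrt{N\ell^7}$. We may assume $u\ge1$. We split the last average into three events and use Lemma 1 for the first two.

- Each spectator meets the endpoint condition of Lemma 4 independently, with probability above $0.9$. The event that fewer than $N/2$ do has weight at most $e^{-cN}$.
- By Jensen's inequality, the event $\overline{\beta^2}>u$ has weight at most $Ce^{-cu}$.
- Outside these events, Lemma 4 gives $p\le\exp(-cu^2/(1+u))\le e^{-cu/2}$.

This proves case (a).

In case (b), expand also in the two values of $Z_0$ on each side in the last segment $I'$. In each of the four terms, move the displacement $e^{\pm iA_{I'}}$ backwards and absorb it into $\Psi_+$ or $\Psi_-$. By Eq. (3), this changes each of $d_\pm$ by at most $2|I'|\le\ell/4$. The hypotheses of Lemmas 1 and 4 still hold. So does Eq. (8), with $\mathcal F$ now multiplying by a contraction on each side. The same estimate follows. ∎

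*Proof of the lower bound in Proposition 1.* Dephase all segments of a run, from the last to the first. By Lemma 5, this changes its output by at most $CL\exp(-c\sqrt{N\tau^7})$. The dephased run does not depend on $\lambda$ or $\alpha$.

Replacing the runs one at a time shows that the transcripts for any two parameter values are within $CN_SL\exp(-c\sqrt{N\tau^7})$ in total variation. Distinguishing the values $0$ and $1$ requires a distance of at least $1/3$. ∎

*Proof of Proposition 3.* The kernel of $\alpha$ is admissible, since its Fourier transform is
$$\frac{2}{1+\Omega^2}+2\nu\,\mathrm{Re}\,(1-i\Omega)^{-M-1}\ge0 .$$
The choices $\nu=0,1$ give values of $K_{00}^{(M)}(0)$ that differ by one.

Let $\tau=C_M(\log^2N/N)^{1/7}$. We may assume that $N$ is large enough that $\tau\le1$. Dephase the second segment if it lasts at least $\ell_0\tau/8$. Then dephase the first if it lasts at least $\tau$. Lemma 5 applies to each step. For $C_M$ large, the total error is at most $\tau^{M+2}$.

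The segments that are not dephased form an interval of length at most $2\tau$. Expand the output in the histories $z,z'$ of $Z_0$ on the two sides. This gives at most $16$ terms. Each is an operator of trace norm at most one that does not depend on $\nu$, multiplied by
$$\exp\Big(-\tfrac12\mathrm{Var}\int(z-z')\alpha\Big).$$
The function $z-z'$ is supported on that interval, where the two kernels differ by at most $(2\tau)^M/M!$. The two outputs therefore differ by $O_M(\tau^{M+2})$. Summing over runs as before proves the claim. ∎

### C. Protocols with few segments

We now prove the lower bound in Proposition 2. We use the purification method of quantum metrology [11, 12]: the part of a signal that an operator on the environment can reproduce is invisible to the learner. Our task is to construct such an operator for an arbitrary control sequence.

**Lemma 6.** *Consider a run of duration $T$ with at most $L$ segments and a fixed continuous path $\alpha$. Adding $h(t)Z_0$ to the Hamiltonian, with real $h\in C^1$, changes the outcome distribution from $p$ to $p'$, where*
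$$\|\sqrt p-\sqrt{p'}\|_2\le Cw\Big(|h(0)|+\int_0^T|h+\dot h|\Big).$$

*Proof.* Add $\theta hZ_0$ with $\theta\in[0,1]$, and let $U(t)$ be the evolution including the controls. Write $Z_0(s)=U(s)^\dagger Z_0U(s)$ and $E^{\rm out}=U(T)^\dagger EU(T)$.

The final state $\Psi$ satisfies $\partial_\theta\Psi=-iU(T)\mathcal G\Psi_0$, where $\mathcal G=\int_0^Th(s)Z_0(s)\,ds$. Let $E$ be a symmetric operator on the environment. Adding $iE\Psi$ to $\partial_\theta\Psi$ does not change the derivative of any outcome probability. By the Cauchy–Schwarz inequality,
$$\|\partial_\theta\sqrt{p_\theta}\|_2\le\|(\mathcal G-E^{\rm out})\Psi_0\|. \tag{9}$$
It suffices to bound the right side for every $\theta$.

*Step 1: the signal as a displacement of the mode.* Define
$$\mathcal Z(u)=\int_u^Te^{-(s-u)}Z_0(s)\,ds,\qquad \hat B(u)=U(u)^\dagger B(u)U(u).$$
Then $\|\mathcal Z\|\le\min\{1,T\}$, $Z_0(u)=\mathcal Z(u)-\dot{\mathcal Z}(u)$, and $\|\dot{\mathcal Z}\|\le2$. Equation (3) and integration by parts give
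$$B^{\rm out}(u)-\hat B(u)=2\mathcal Z(u),\qquad\mathcal G=\int\mathcal Z\,dm, \tag{10}$$
where $m=h(0)\delta_0+(h+\dot h)\,du$. We must bound Eq. (9) by $Cw\|m\|$, where $\|m\|$ is the total variation. If $w=1$ or $T\le w$, the choice $E=0$ does this. So assume $w=(L^4/N)^{1/7}<\min\{1,T\}$.

Partition $[0,T]$ into equal windows of length between $w/2$ and $w$. Divide each window into $2L$ cells of length $\ell\ge w/(4L)$. In each window, select $L$ cells with no control operation in their interior. Give each selected cell $I$ the weight $m_I=m(\text{its window})/L$, and let $\phi_I$ be its density from Section V A. Then
$$\sum_I|m_I|\le\|m\|,\qquad\sum_Im_I^2\le\frac{\|m\|^2}{L},\qquad\Big\|\mathcal G-\sum_Im_I\int\phi_I\mathcal Z\Big\|\le2w\|m\|. \tag{11}$$

*Step 2: reading $\hat B$ from the spectators' noise.* For a selected cell $I$ and a spectator $j$, let $D_f,D_g$ shift $\zeta_j$ in $I$, and set
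$$E_{Ij}=\frac{D_f^\dagger D_g+D_g^\dagger D_f}{2\ell}.$$
Let $U_-$ be the evolution up to the start of $I$, including any control applied there. Let $v$ be the longitudinal field in Eq. (4a), and abbreviate $V_j=V_j[v]$. Then $U_-^\dagger v(s)U_-=\hat B(s)$ on $I$.

The operator $E_{Ij}$ commutes with every factor of the evolution except this $V_j$. Hence $E_{Ij}^{\rm out}=U_-^\dagger V_j^\dagger E_{Ij}V_jU_-$. Define
$$\Delta_{Ij}=V_j^\dagger E_{Ij}V_j-\frac{\Gamma(\zeta_j,\zeta_j,v)}{2\ell},\qquad e_{Ij}=U_-^\dagger\Delta_{Ij}U_-\Psi_0 .$$
By Lemma 1, $\vartheta^2e^{2\vartheta}$ has root mean square at most $C\ell^2$ in the state $U_-\Psi_0$. Lemma 3 therefore gives
$$\Big\|\Big(E_{Ij}^{\rm out}-\int\phi_I\hat B\Big)\Psi_0-e_{Ij}\Big\|\le C\ell. \tag{12}$$

*Step 3: the errors are orthogonal.* Suppose that $\Psi',\Psi''$ are annihilated by the two derivatives belonging to $(I,j)$. In $\langle V_j\Psi',E_{Ij}V_j\Psi''\rangle$, the derivatives then act only on $V_j$. Equation (7) gives
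$$\langle\Psi',\Delta_{Ij}\Psi''\rangle=0.$$

The vector $\Psi''=U_-\Psi_0$ has this property, because it depends on $\zeta_j$ only before $I$. Let $(I',j')\ne(I,j)$, with $I'$ no later than $I$. By Eq. (6), the two derivatives commute with $\Delta_{I'j'}$, and they also commute with the evolution before $I$. So $\Psi'=U_-e_{I'j'}$ has the property too. It follows that the vectors $e_{Ij}$ are pairwise orthogonal.

Equation (6) also gives $\|D_f^\dagger\Xi\|^2=\|f\|_*^2\|\Xi\|^2+\|D_f\Xi\|^2$. Apply this to $\Xi=(D_gV_j)U_-\Psi_0$, and again with $f,g$ exchanged. Together with $|\Gamma|\le2$, this yields
$$\|e_{Ij}\|^2\le C\ell^{-5}. \tag{13}$$

*Step 4: combining the cells.* Take
$$E=\frac12\sum_Im_I\Big(\int\phi_IB-\frac1N\sum_jE_{Ij}\Big).$$
Equations (10)–(13) and orthogonality give
$$\|(\mathcal G-E^{\rm out})\Psi_0\|\le C\|m\|\Big(w+\frac1{\sqrt{NL\ell^5}}\Big)\le C\|m\|\Big(w+\sqrt{\frac{L^4}{Nw^5}}\Big)=2Cw\|m\|.$$
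Integrating Eq. (9) over $\theta$ finishes the proof. ∎

*Proof of the lower bound in Proposition 2.* To compare $\lambda=0$ with $\lambda=3\epsilon$, take $h=3\epsilon$. To compare $\nu=1$ with $\nu=1-3\epsilon$, draw $\alpha$ with $\nu=1$ and take $h=(\sqrt{1-3\epsilon}-1)\alpha$. This process has smooth paths, and both $\alpha(t)$ and $\dot\alpha(t)$ have variance one.

In both cases, average Lemma 6 over $\alpha$ using the joint convexity of $\|\sqrt p-\sqrt{p'}\|_2^2$. For every possible run, the overlap of the two outcome distributions satisfies
$$\sum\sqrt{pp'}\ge1-C(1+t_{\max})^2w^2\epsilon^2 .$$
Since this bound holds for every run, it multiplies under adaptive composition. For $\epsilon\le\epsilon_0(t_{\max})$, the full transcripts have overlap at least $\exp(-C'N_Sw^2\epsilon^2)$, where $C'$ depends only on $t_{\max}$.

A test with both error probabilities at most $\delta\le1/3$ forces the overlap to be at most $2\sqrt{\delta(1-\delta)}\le\delta^{c}$. Hence $N_S=\Omega(w^{-2}\epsilon^{-2}\log(1/\delta))$. ∎

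## VI. Conclusion and outlook

The assumptions of Ref. [1] limit both the correlations and the commutators of the environment operators. For learning the Hamiltonian and equal-time kernels of uniformly analytic models, the first limit can be dropped. The second cannot be dropped at a bounded control rate, since one shared mode already makes a single local coefficient cost $e^{\Omega(\sqrt N)}$ segments.

The exponents $1/7$, $2/7$ and $1/4$ are sharp for the shared-mode model in the senses stated in Section III. We have not determined the worst case over all models, where the dependence on $\kappa$ for bounded $L$ and duration lies between $\kappa^{2/7}$ and $\widetilde O(\kappa^2)$. Our lower bounds use the Lorentzian spectrum of the spectators' noise, through the locality of Eq. (6), and smoother noise may give different exponents. It also remains open whether unlimited control allows all entries of a dense quantum kernel to be learned from polylogarithmically many runs of bounded duration.

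## Appendix A: Polynomial approximation of time traces

*Proof of Lemma 2.* Since $2^{-N}Q$ has trace norm one, it suffices to treat pure initial states $\Psi_0$, with the environment purified. Constants may depend on $r$ and the $O(1)$ bounds. Assume $\kappa t^2\le1$.

For $t\ge s_1\ge\dots\ge s_n\ge0$, let $O_n=[H(s_n),\dots[H(s_1),O]]$. Iterating the Heisenberg equation gives
$$U(t)^\dagger OU(t)=\sum_{n<q}i^n\int O_n\,d^ns+i^q\int U(s_q)^\dagger O_qU(s_q)\,d^qs. \tag{A1}$$

*Counting terms.* Write $\tilde A_a=\lambda_a+A_a$. For a Pauli string $S$ and a product $F$ of fields,
$$[P_b\tilde A_b,SF]=[P_b,S]\,\tilde A_bF+SP_b\,[\tilde A_b,F].$$
At step $n$, the first term is nonzero for $O(n)$ indices $b$, and it adds a field. The second term removes one of at most $n$ fields and produces a factor $\mathrm{Im}K_{ab}$ at a nonnegative time. The norms of these factors sum over $b$ to at most $\kappa$.

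Thus $O_n$ is a sum of monomials with $j$ such factors and $n-2j$ fields. Weight each monomial by the absolute value of its numerical coefficient times the norms $\|\cdot\|_r$ of its factors. The total weight for a given $j$ is at most $C^nn!\,\kappa^j$.

*The remainder.* Consider $p\le q$ fields $\tilde A_1,\dots,\tilde A_p$ at times between $s_q$ and $t$. Put $\mathcal X=\prod_ie^{\theta_i\tilde A_i}$, with complex $\theta_i$ of modulus $\theta=1/(\sqrt q+\kappa t)$.

For $u\le s_q$, conjugating $H(u)$ by $\mathcal X$ adds an operator of norm at most $2p\theta\kappa$. Gaussianity gives $\|\mathcal X\Psi_0\|\le e^{p\theta+Cp^2\theta^2}$. Hence
$$\|\mathcal XU(s_q)\Psi_0\|\le e^{2p\theta\kappa t+p\theta+Cp^2\theta^2}\le e^{Cp}.$$
Cauchy's estimate for the coefficient of $\theta_1\cdots\theta_p$ yields
$$\|\tilde A_1\cdots\tilde A_pU(s_q)\Psi_0\|\le\big(C(\sqrt q+\kappa t)\big)^p\le\big(C'\sqrt{\kappa+q}\big)^p.$$
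The integration region has volume $t^q/q!$. So the last term of Eq. (A1) has expectation at most $(Ct\sqrt{\kappa+q})^q$ in absolute value.

*The other terms.* Substitute $s_i=tu_i$, and write the expectation of the $n$-th term as $t^nF_n(t)$. By Wick's theorem, a product of $p$ fields gives at most $(C\sqrt q)^p$ products of kernels and coefficients $\lambda_a$.

The norm $\|\cdot\|_r$ is submultiplicative. It does not increase under complex conjugation, or under $F(t)\mapsto F(ut)$ for $u\in[0,1]$. Therefore $\|F_n\|_r\le(C\sqrt{\kappa+q})^n$. Replacing $F_n$ by its Taylor polynomial of degree $q-n-1$ costs at most $t^n(t/r)^{q-n}\|F_n\|_r$.

The total error is at most $(Ct\sqrt{\kappa+q})^q$. Since this is $O(t^q)$, the approximating polynomial is the Taylor polynomial. For $t\le c/\sqrt{\kappa+q}$, the error is at most $2^{-q}$. ∎
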